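# The Minimax Interrogation Time of Nonlinear Spectroscopy with One Noiseless Qubit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how long one noiseless qubit must interrogate a field with $N$ separated frequencies to estimate a worst-case observable of fixed order $L\ge2$, specified in advance, to relative precision $1/z$. Kannan, Venkatesh and Cotler left this problem open. For $\log^{L+1}N\le z\le\sqrt N$, we prove that their matched protocol is optimal under commuting control, give a faster protocol using noncommuting pulses, and show that no adaptive protocol without quantum memory improves on it. At polylogarithmic $z$, a cubic observable costs $N^{13/14}$ with arbitrary control and $N$ with commuting control. For evenly spaced frequencies we also obtain tight bounds for all $z\ge\sqrt N$. Pooled spectroscopy is optimal for signal power when $\log N\le z\le N$, and its advantage over commuting control is $\min\{z^{1/2},N^{1/4}\}$. The lower bounds combine a simulation of driven qubit dynamics by few linear measurements with an asymmetric communication bound for random tensors.

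## I. Introduction

Many properties of an oscillating field are nonlinear in its Fourier amplitudes. Powers and correlations are quadratic, and polyspectra have higher degree. A qubit under dynamical decoupling accumulates a phase linear in the field, so it learns these quantities by combining many measurements. Pulses about several axes make the phase itself nonlinear. The question is how much sensing time this can save.

Single qubits are known to achieve optimal detection of a signal among $N$ candidate frequencies [2,3]. Kannan, Venkatesh and Cotler [1] found the optimal time for linear observables, and for nonlinear observables revealed after nonadaptive data collection. For one observable of order $L$ known beforehand, they gave a protocol using time $\widetilde O(N^{3/2-1/(L-1)}z^{2/(L-1)})$ and left the minimax complexity open. Their lower bound, $\min\{N^{1/3}z^{4/3},\sqrt N z\}$, does not grow with $L$. They also introduced *pooled spectroscopy*, which squares phases coherently, and proved that it beats commuting control by a factor of at least $N^{1/8}$ for power estimation at a suitable precision.

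We close both gaps. Pooled spectroscopy is optimal, including its unusual precision exponent $3/2$. Using it inside the matched protocol of Ref. [1] gives an optimal protocol at every order. The main work is in the lower bounds, which must cover arbitrary pulse sequences, feedback, and shots of any duration.

## II. The matched nonlinear sensing problem

We use the conventional model of Ref. [1]. The frequencies $\omega_1<\dots<\omega_N$ are known, and they are separated from zero and from each other by at least a constant $\Delta_\omega$. The vector $f(t)\in\mathbb R^{2N}$ lists their cosines and sines. The qubit evolves without noise under
$$H(t)=\tfrac12\,(A\cdot f(t))\,Z+H_c(t),\qquad \|A\|_2\le1 .$$

A *shot* prepares a fresh qubit, evolves it for one contiguous interval under any control $H_c$, and applies any POVM. Each shot may depend on all earlier outcomes. The number of shots has an arbitrary finite bound, and the *interrogation time* $T$ is a cap on their total duration. Waiting between shots is free. Control is *commuting* if the interaction-picture Hamiltonian within each shot commutes with itself, so that the propagator depends on $A$ through one linear functional.

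**Definition 1.** Let $K$ be a known symmetric order-$L$ tensor whose multilinear norm $\|K\|_\infty=\sup_{\|x_i\|_2\le1}|K[x_1,\dots,x_L]|$ is at most one. The task is to estimate $K[A^{\otimes L}]$ to error $1/z$, with probability at least $2/3$ for every $A$. We write $T_L$ for the least sufficient interrogation time in the worst case over $K$, and $T_L^{\rm comm}$ for the same quantity under commuting control.

Throughout, $L$ is fixed and $N$ is large. Constants depend only on $L$ and $\Delta_\omega$, and tildes hide powers of $\log(Nz)$.

## III. Optimal sensing with one qubit

### A. Signal power

**Theorem 1.** *For $\log N\le z\le N$ and every admissible frequency set, the optimal time for estimating $\|A\|_2^2$ is*
$$\widetilde\Theta\big(\min\{\sqrt N z^{3/2},\,N\sqrt z\}\big)\ \text{ with arbitrary control},\qquad \widetilde\Theta\big(\min\{\sqrt N z^{2},\,N^{5/4}\sqrt z\}\big)\ \text{ with commuting control}.$$

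The first expression is the cost of pooled spectroscopy. The lower bounds also apply to the power in a band, with $N$ replaced by the number of lines in it, since the other amplitudes may vanish. Within this range of $z$, Ref. [1] proved the tight commuting bound for $z\lesssim N^{1/4}$ on an evenly spaced grid.

### B. Observables of any order

**Theorem 2.** *For $L\ge2$, $\log^{L+1}N\le z\le\sqrt N$, and every admissible frequency set,*
$$T_L^{\rm comm}=\widetilde\Theta\Big(N^{\frac32-\frac1{L-1}}z^{\frac2{L-1}}\Big),\qquad T_L=\widetilde\Theta\Big(\max\Big\{N^{\frac32-\frac4{3L-2}}z^{\frac6{3L-2}},\ N^{\frac32-\frac1{L-2}}z^{\frac2{L-2}}\Big\}\Big),$$
*where the second entry of the maximum is omitted for $L=2$.*

At polylogarithmic $z$, the exponents of $N$ are as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| Commuting control | 1/2 | 1 | 7/6 | 5/4 | 13/10 | 4/3 |
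| Arbitrary control | 1/2 | 13/14 | 11/10 | 31/26 | 5/4 | 13/10 |

The protocol fills $L-2$ slots of $K$ with noisy estimates of $A$ and measures the remaining quadratic form by pooling. The first entry of the maximum balances these two stages. The second is the time needed to suppress the noise of the estimates. It dominates for $L\ge6$, where noncommuting control saves exactly one tensor order.

### C. High precision

**Theorem 3.** *For $z\ge\sqrt N$ and $\omega_j=j\Delta_\omega$,*
$$T_L^{\rm comm}=\widetilde\Theta\big(N^{5/4}z^{1/2}+\sqrt Nz\big)\quad(L\ge2),$$
$$T_2=\widetilde\Theta\big(Nz^{1/2}+\sqrt Nz\big),\qquad T_L=\widetilde\Theta\big(N^{4/3}z^{1/3}+\sqrt Nz\big)\quad(L\ge3).$$

## IV. Origin of the limits

We express the limitations of one qubit as a communication problem.

**Definition 2.** In a *query protocol*, Alice holds $A$, while Bob is randomized and computationally unbounded. In each query Bob sends affine functionals of $A$ and an arithmetic formula in their values. Alice returns the value of the formula, truncated and rounded to $O(\log N)$ bits. In an *$(a,k)$-protocol*, Alice sends at most $a$ bits and Bob sends at most $k$ functionals, using $\widetilde O(Nk)$ bits in total. Bob may abort.

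**Theorem 4 (Simulation).** *There is a constant $C$ such that the following holds. Consider a sensing protocol with $n:=1+T/\sqrt N\le N/\log^CN$. It can be coupled to an $(\widetilde O(n),\widetilde O(n^{4/3}))$-protocol so that:*

1. *For every $\|A\|_2\le1$, with probability $1-o(1)$ Bob either aborts or obtains the output of the sensing protocol.*
2. *For $A\sim\mathcal N(0,\sigma^2\mathbb 1/2N)$ with $\sigma\le1/2$, Bob aborts with probability at most $1/10$.*

*Under commuting control, an $(\widetilde O(n),\widetilde O(n))$-protocol suffices.*

We estimate the propagator of a shot of duration $n\sqrt N$ from $k$ functionals with error about $n^2k^{-3/2}$. This is the rate of randomized quadrature and randomized integration of differential equations [4,5]. Estimating the variance of a Gaussian signal needs $k\gtrsim z^2$ functionals, which forces $n\gtrsim z^{3/2}$. Our estimator uses random signs as in Hutchinson's trace estimator [6]. We handle feedback by guessing and checking, an idea from adaptive data analysis [7,8].

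At higher order, both communication constraints matter. We show that a random degree-$L$ Hermite polynomial retains almost all its variance after conditioning on the transcript. This parallels arguments for the Gap-Hamming problem and correlation estimation [9,10], and plays the role of a Fourier-growth bound [11]. An interpolation in the spirit of Refs. [12,13] then yields indistinguishable signal distributions. The interpolation needs a family of distributions along which, approximately, only the $L$th cumulant changes, and we construct one for every bounded tensor.

## V. Outlook

For $L\ge3$, our hard distributions require $z\ge\log^{L+1}N$, so constant precision remains open. The hard tensors are random, and structured polyspectra may be easier. It would also be useful to know how the exponent $3/2$ falls as ancilla qubits are added.

---

# Appendices

Appendix A lists the results we import. Appendix B proves the upper bounds. Appendix C derives the lower bounds from Theorem 4 and two analytic statements. These three results are proved in Appendix D.

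## Appendix A: Toolbox

Write $d=2N$, let $|\cdot|$ be the Euclidean norm, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The constants $c,C$ may change between lines.

For frequencies separated by $\Delta_\omega$, the Montgomery–Vaughan inequality [14] states that $\int_I|\sum_jc_je^{i\nu_jt}|^2dt\le(|I|+2\pi/\Delta_\omega)\sum_j|c_j|^2$. This gives the two equivalent bounds
$$\int_I(f\cdot y)^2\le C(|I|+1)|y|^2,\qquad \Big|\int_Ihf\Big|^2\le C(|I|+1)\int_I|h|^2. \tag{A1}$$

Expanding all but one slot in a basis writes an order-$j$ tensor $S$ as a sum of $d^{j-1}$ orthogonal rank-one tensors, each of norm at most $\|S\|_\infty$. Hence independent centered vectors $e_i$ with covariance at most $\sigma^2\mathbb 1$ satisfy
$$\mathbb E\,K[e_1,\dots,e_j,A,\dots,A]^2\le d^{j-1}\sigma^{2j}. \tag{A2}$$

We use five subroutines from Appendices B and C of Ref. [1]. Let $R_Z(x)=e^{-ixZ/2}$. Synthesis errors and failure probabilities can be made inverse polynomial at polylogarithmic cost. Only (S2) needs noncommuting control.

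- **(S1)** If a random vector $v$ satisfies $\mathbb Ee^{u\cdot v}\le e^{h^2|u|^2/2}$ for all $u$, then $R_Z(\pm v\cdot A)$ can be implemented, from any starting time, in time $\widetilde O(1+h\sqrt N)$.
- **(S2)** For $|x|\le\pi/2$, the rotation $R_Z(\xi x^2)$ can be synthesized from $\widetilde O(1+|\xi|)$ uses of $R_Z(\pm x)$.
- **(S3)** Phase unwrapping determines $P\in[-1,1]$ to error $1/z$ from $\widetilde O(1)$ rotations by angles within $1/10$ of $sP$, at each dyadic gain $s=O(z)$. With the deterministic pulse compiler, a linear observable of bounded norm costs $\widetilde O(\sqrt Nz)$.
- **(S4)** Time $\widetilde O(n\sqrt N)$ yields a vector with mean $e^{-|A|^2/2}A$ and covariance at most $\mathbb 1/n$.
- **(S5)** For $\sigma\le1$, time $\widetilde O(N/\sigma)$ yields $L$ estimates of $A$. Conditional on a successful preliminary stage, they are independent, have covariance at most $\sigma^2\mathbb 1$, and have bias below any prescribed inverse polynomial.

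## Appendix B: Protocols

**Lemma 1.** *A quadratic form $A^TMA$ with $\|M\|\le1$ can be estimated to error $1/z$ in time*
$$\widetilde O\big(\min\{\sqrt Nz^{3/2},N\sqrt z\}+\sqrt Nz\big).$$

*Proof.* We run the pooled protocol of Ref. [1] with linearly transformed responses. Splitting $M$ into positive and negative parts reduces the task to $P=|RA|^2$, with $R$ symmetric and $\|R\|\le1$.

Let $\ell$ be a large multiple of $\log(Nz)$. At gain $s$, put $k=\min\{d,\lceil s^2\ell\rceil\}$, and let $v_1,\dots,v_k$ be $\sqrt d$ times a random orthonormal frame. By concentration on the sphere, with high probability every $|v_r\cdot RA|\le\ell$ and
$$\Big|\frac sk\sum_r(v_r\cdot RA)^2-sP\Big|\le\frac1{20}.$$
The left side vanishes when $k=d$.

Set $h=\min\{\sqrt{s/k},1/\ell\}$ and $\xi=s/(kh^2)$. Apply (S1) to each $hRv_r$, square the phase by (S2), and concatenate. This takes time $\widetilde O(k\xi(1+h\sqrt N))=\widetilde O(\sqrt{ksN}+s\sqrt N)$. Now apply (S3). ∎

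For $L\ge3$ and $z\le\sqrt N$, define $n_*\le N$ by
$$n_*^{L-2}\min\{N,n_*^{4/3}\}=N^{L-2}z^2. \tag{B1}$$
The value claimed for $T_L$ in Theorem 2 is $\sqrt N\,n_*$.

*Proof of the upper bounds for $z\le\sqrt N$.* The commuting bounds are those of matched spectroscopy [1], and Lemma 1 covers $L=2$.

For $L\ge3$, apply (S4) with $n=Cn_*$ to obtain independent vectors $X_1,\dots,X_{L-2}$. Set $M=K[X_1,\dots,X_{L-2},\cdot,\cdot]$. The mean of $A^TMA$ is $e^{-(L-2)|A|^2/2}K[A^{\otimes L}]$. By (A2) and (B1), its variance is $O(\sum_{j=1}^{L-2}d^{j-1}n^{-j})$, which is an arbitrarily small multiple of $z^{-2}$ for large $C$.

With probability $0.99$, $\|M\|\le\prod_i|X_i|=O((N/n_*)^{(L-2)/2})$. We therefore apply Lemma 1 with precision parameter
$$z'=O\big(z(N/n_*)^{(L-2)/2}\big)=O(n_*^{2/3}),$$
at cost $\widetilde O(\sqrt N n_*)$. A second application estimates $|A|^2$ and removes the exponential prefactor. ∎

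*Proof of the upper bounds for $z\ge\sqrt N$.* Lemma 1 covers $T_2$. Otherwise, obtain $X_i=A+e_i$ from (S5) and expand
$$K[A^{\otimes L}]=\sum_{S\subseteq\{1,\dots,L\}}K\big[(A-X_i)_{i\in S},(X_i)_{i\notin S}\big].$$
Keep the terms with $|S|\le j$. For $j=1$ this is the error cancellation identity of Ref. [1].

Every omitted term expands into contractions containing at least $j+1$ distinct errors $e_i$. Choose $\sigma=c(N^{j/2}z)^{-1/(j+1)}$, so that $d\sigma^2\le1$. By (A2), the omitted terms have root mean square $O(N^{j/2}\sigma^{j+1})$, a small multiple of $1/z$.

The retained terms form a known polynomial of degree $j$ in $A$, whose coefficient tensors have norm $O(1)$ with probability $0.99$. Taking $j=1$ and using (S3) costs $\widetilde O(N^{5/4}z^{1/2}+\sqrt Nz)$ with commuting control. Taking $j=2$ and also using Lemma 1 costs $\widetilde O(N^{4/3}z^{1/3}+N\sqrt z+\sqrt Nz)$. The middle term never exceeds both of the others. ∎

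## Appendix C: Lower bounds

### 1. Signal power

*Proof of Theorem 1 for $z\le\sqrt N$.* Compare the priors $\mathcal N(0,\sigma^2\mathbb 1/d)$ with $\sigma^2=1/9$ and $\sigma^2=(1+C/z)/9$. Under each, $|A|\le1$ with probability $1-o(1)$, and the power has standard deviation $O(N^{-1/2})=O(1/z)$. For large $C$, thresholding a successful estimator identifies either prior with probability at least $0.65$.

Run the simulation of Theorem 4, and accept if Bob does not abort and selects the first prior. The two acceptance probabilities differ by at least $0.55-0.35-o(1)$.

The transcript depends on $A$ only through $k$ adaptively chosen linear functionals. After orthonormalization, their values are independent $\mathcal N(0,\sigma^2/d)$ variables. The relative entropy between the two transcript laws is thus $O(k/z^2)$, and Pinsker's inequality gives $k=\Omega(z^2)$.

It follows that $1+T/\sqrt N$ is $\widetilde\Omega(z^{3/2})$ in general and $\widetilde\Omega(z^2)$ under commuting control. If $n>N/\log^CN$, so that Theorem 4 does not apply, these bounds hold trivially. The additive $1$ is removed by the bound $T=\widetilde\Omega(\sqrt N)$ proved at the end of Appendix D.3. ∎

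This also proves the lower bounds of Theorem 2 for $L=2$.

### 2. Higher order

Define the Hermite tensors by $H_l(g)=\mathbb E_{g'\sim\gamma}(g+ig')^{\otimes l}$. For symmetric $S$ and $l\ge1$, the variable $\langle S,H_l(g)\rangle$ is centered under $\gamma$ and has variance $l!\|S\|_F^2$.

**Proposition 1 (Information in a transcript).** *Let $L\ge3$, $q\in\{2,3\}$, $\log^2d\le a\le d$, and $b\ge d$. Let $\mathcal X$ be a family of at most $2^b$ measurable subsets of $\mathbb R^d$. There are a symmetric order-$L$ tensor $W$, with $\|W\|_\infty\le C\sqrt d$ and $\|W\|_F^2=\Theta(d^L)$, and a set $E$ with $\gamma(E)\le e^{-d}$, such that the following holds.*

*Take any $x_0\notin E$ and any partition of $\mathbb R^d$ into at most $2^a$ members of $\mathcal X$. For $g\sim\gamma$, let $X$ be the cell containing $x_0+g$. Then*
$$\operatorname{Var}\big(\mathbb E[\langle W,H_L(g)\rangle\mid X]\big)\le C\,\mathcal I\log d,\qquad \mathcal I=a^{L-q}b+a^{L-q+1}d^{q-1}\Big(1+\frac d{a^2}\Big)^{L-q}.$$

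**Lemma 2 (Hard distributions).** *Let $K$ be symmetric of order $L\ge3$ with $\|K\|_\infty\le1$, and put $\mathcal D=d^{1-L/2}K[\nabla^{\otimes L}]$. For $0\le s\le c/\log^Ld$ there are probability measures $\nu_s\le e^{d/4}\gamma$ on the ball $|x|\le3\sqrt d$, each with Poincaré constant at most $2$. The measure $\nu_0$ is $\gamma$ conditioned on this ball. If the partial derivatives of $\phi$ of orders $0,\dots,L$ are bounded there by $d^L$, then*
$$\int\phi\,d\nu_s-\int\phi\,d\nu_0=\int_0^s\!\!\int\mathcal D\phi\,d\nu_{s'}\,ds'+O(1/d). \tag{C1}$$

*Proof of the lower bounds in Theorem 2 for $L\ge3$.* Define $n_*$ by (B1), or by $n_*^{L-1}=N^{L-2}z^2$ in the commuting case. Set
$$a=\frac{n_*}{\log^2N},\qquad b=\frac{Nn_*^{4/3}}{\log^2N}\quad\text{or, in the commuting case,}\quad b=\frac{Nn_*}{\log^2N}.$$
For a large constant $C_1$, Theorem 4 simulates every protocol with $T\le\sqrt Nn_*/\log^{C_1}N$ using at most $a$ bits from Alice and fewer than $b$ bits in all.

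Parametrize the signal by $A=x/(5\sqrt d)$. A transcript determines the set of $x$ consistent with Alice's replies, whatever Bob's strategy. Let $\mathcal X$ be the family of these sets. It does not depend on the observable, so we may apply Proposition 1 to it.

We first choose $q$ so that
$$\mathcal I\log d=o(N^{L-1}z^2). \tag{C2}$$

- For arbitrary control with $n_*>N^{3/4}$, take $q=3$. Then $\mathcal I=O(n_*^{L-2}N^2/\log^2N)$, and (B1) gives (C2).
- In the remaining cases take $q=2$. Both $a^{L-2}b$ and $a^{L-1}N$ are at most $N^{L-1}z^2/\log^2N$, which proves (C2) when $a\ge\sqrt N$. For $L\ge4$ we have $n_*\ge N^{3/5}$, so $a<\sqrt N$ forces $L=3$. The second term of $\mathcal I$ is then $O(N^2)$, and (C2) follows from the lower bound on $z$.

Set $K=W/(C\sqrt d)$, so that $\|K\|_\infty\le1$ and $\|K\|_F^2=\Theta(d^{L-1})$. Draw $x$ from $\nu_s*\gamma$. Then $|A|\le1$ with probability $1-o(1)$.

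*The observable separates the priors.* Apply (C1) to $\phi(x_0)=\mathbb EK[(x_0+g)^{\otimes L}]$, for which $\mathcal D\phi=L!\,d^{1-L/2}\|K\|_F^2$. Between parameters $0$ and $s\ge N^{-1/2}$, the mean of $K[A^{\otimes L}]$ increases by at least $cs$. The convolution has Poincaré constant at most $3$, so the standard deviation of $K[A^{\otimes L}]$ is $O(d^{-1/2})=O(1/z)$.

Take $s=C_2/z$ with $C_2$ large. This is allowed because $z\ge\log^{L+1}N$. As in Appendix C.1, a successful sensing protocol gives a query protocol whose acceptance probabilities under the two priors differ by at least $0.2-o(1)$.

*The transcript does not separate them.* Let $\psi(x)$ be the acceptance probability, and put $\phi=\psi*\gamma$. Gaussian integration by parts gives
$$\mathcal D\phi(x_0)=d^{1-L/2}\,\mathbb E\big[\psi(x_0+g)\langle K,H_L(g)\rangle\big].$$
Once Bob's coins are fixed, acceptance is a function of the cell in a partition covered by Proposition 1. Cauchy–Schwarz therefore bounds $|\mathcal D\phi|$ by $Cd^{(1-L)/2}\sqrt{\mathcal I\log d}$ outside $E$. On $E$ it is polynomially bounded, and $\nu_{s'}(E)\le e^{-3d/4}$ for every $s'\le s$.

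By (C1) and (C2), the acceptance probabilities differ by $o(1)$. This is a contradiction. ∎

### 3. High precision

*Proof of the remaining lower bounds in Theorems 1 and 3.* Let $z\ge\sqrt N$, and take $j\in\{2,3\}$ with $j\le L$. Put $\lambda=\frac12(\sqrt N/z)^{1/j}$.

Let $K'$ have order $j$ on the first $N-1$ frequencies, and let $e$ be a unit vector at the last frequency. As in Ref. [1], we fill the remaining slots with $e$. For $K=\operatorname{Sym}(K'\otimes e^{\otimes(L-j)})$ and $A=e/2+\lambda A'$,
$$K[A^{\otimes L}]=2^{j-L}\lambda^jK'[A'^{\otimes j}].$$

Absorb the known component $e/2$ into the control and change the time variable to $\lambda t$. A protocol for $K$ of duration $T$ becomes a protocol for $K'$ of duration $\lambda T$, with precision parameter $2^{-L}\sqrt N$ and admissible frequencies $\omega_i/\lambda$. Commuting control stays commuting.

Choose $K'$ to be hard for these frequencies. The preceding bounds give the following.

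| Case | Lower bound on $\lambda T$ | Lower bound on $T$ |
|---|---|---|
| $j=2$, commuting | $\widetilde\Omega(N^{3/2})$ | $\widetilde\Omega(N^{5/4}z^{1/2})$ |
| $j=2$, arbitrary | $\widetilde\Omega(N^{5/4})$ | $\widetilde\Omega(Nz^{1/2})$ |
| $j=3$, arbitrary | $\widetilde\Omega(N^{3/2})$ | $\widetilde\Omega(N^{4/3}z^{1/3})$ |

For the power, the same argument applies with $A=\lambda A'$. Finally, on the evenly spaced grid, Ref. [1] proves $T_L=\Omega(\min\{N^{1/3}z^{4/3},\sqrt Nz\})$ for a single observable of any fixed order. This equals $\Omega(\sqrt Nz)$ when $z\ge\sqrt N$. ∎

## Appendix D: Deferred proofs

### 1. Estimating a propagator

We call an error *negligible* if it is $O(N^{-100})$.

**Lemma 3.** *Let $U(A)$ be a controlled propagator on an interval $I$ of length $\tau\le\sqrt N$. Fix a center $m$, and expand $U(m)^{-1}U(m+y)=\sum_jD_j(y)$ into homogeneous terms. There is a positive semidefinite quadratic form $\theta(y)^2$, of trace $\widetilde O(\tau(\tau+1))$, such that $\|D_j(y)\|\le\theta(y)^j$.*

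*For every power of two $\rho\le N^{10}$, there is also a randomized estimator of this sum using $O(1)$ queries and $\widetilde O(\rho)$ functionals. When $|y|\le1$ and $\theta(y)\le1/2$, it is unbiased and has root mean square error*
$$O\Big(\frac{\theta(y)^2}{\sqrt\rho}\Big(\frac1\rho+\frac1\tau\Big)\Big),$$
*both up to negligible terms.*

*Proof.* Let $U_m(t)$ be the propagator up to time $t$ under the signal $m$. Define
$$G(t)=-\tfrac i2(f(t)\cdot y)\,U_m(t)^\dagger ZU_m(t),\qquad \Gamma[h]=\int_Ih(t)G(t)\,dt .$$
Each $\Gamma[h]$ is determined by three real linear functionals of $y$. The Dyson series gives $D_j=\int_{t_1<\dots<t_j}G(t_j)\cdots G(t_1)$.

*The quadratic form.* At level $l$, divide $I$ into $2^l$ equal intervals $I'$, and set $V_l=\sum_{I'}\|\Gamma[1_{I'}]\|_F^2$. By (A1) and $|f|^2=N$,
$$\operatorname{tr}V_l\le C\tau\min\{2^{-l}\tau+1,\ 2^{-l}\tau N\}.$$
Put $w_l=(2^{-l}\tau+1)/(\tau+1)$, $\pi_0=1$, and $\pi_l=1/(l(l+1))$ for $l\ge1$. Then
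$$\theta^2=2\sum_{l\ge0}\frac{V_l}{\pi_l^2w_l}$$
has trace $O(\tau(\tau+1)\log^5N)$, and $\|D_1\|\le\theta$.

*Removing the time ordering.* For $l\ge1$, give each interval of level $l-1$ an independent random sign. Let $\chi_l^-$ equal that sign on the left half of the interval and zero on the right half. Define $\chi_l^+$ with the halves exchanged. For almost every $t,t'$,
$$1[t<t']=\sum_{l\ge1}\mathbb E\,\chi_l^-(t)\chi_l^+(t').$$
Use an independent family of signs for each constraint $t_i<t_{i+1}$. For $j\ge2$ this gives
$$D_j=\sum_{l_1,\dots,l_{j-1}\ge1}\mathbb E[Y_j\cdots Y_1],\qquad Y_i=\Gamma\big[\chi^{+,(i-1)}_{l_{i-1}}\chi^{-,(i)}_{l_i}\big],$$
where $l_0=l_j=0$ and $\chi_0^\pm=1$.

Let $l=\max\{l_{i-1},l_i\}$. If the two levels are equal, then $Y_i=0$. Otherwise, conditional on the coarser signs, $Y_i$ is a Rademacher sum of level-$l$ increments. Thus $\mathbb E\|Y_i\|_F^4\le3V_l^2$, and
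$$(\mathbb E\|Y_i\|_F^4)^{1/4}\le\theta\sqrt{\pi_{l_{i-1}}\pi_{l_i}w_l}.$$
The even-indexed $Y_i$ are independent, as are the odd-indexed ones. The largest level enters two of the factors. Cauchy–Schwarz now gives
$$\big(\mathbb E\|Y_j\cdots Y_1\|_F^2\big)^{1/2}\le\theta^j\,\pi_{l_1}\cdots\pi_{l_{j-1}}\,w_{\max_il_i}. \tag{D1}$$
Since $\sum_{l\ge1}\pi_l=1$ and $w_l\le1$, we obtain $\|D_j\|\le\theta^j$.

*The estimator.* Let $\rho=2^{l_*}$. The terms with all $l_i\le l_*$, together with $D_0$ and $D_1$, sum to the ordered product $\prod_{I'}(\mathbb 1+\Gamma[1_{I'}])$ over level $l_*$. We compute this from $3\rho$ functionals.

For the other terms of order $j$, draw each $l_i$ from $(\pi_l)_{l\ge1}$ and draw the signs. Return $Y_j\cdots Y_1/\prod_i\pi_{l_i}$ if some $l_i>l_*$, and zero otherwise. This sample is unbiased, with root mean square at most $\theta^jw_{l_*}$ by (D1). Averaging $\rho$ samples and summing over $j\ge2$ gives the stated error.

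By (D1), discarding orders above $C\log N$ and levels above $N^{200}$ has negligible effect. Each remaining sample is a product of $O(\log N)$ polynomially bounded factors. The long product has subproducts of norm at most $e^{V_{l_*}/2}$, because its increments are anti-Hermitian. Rounding all coefficients to $\log^3N$ bits therefore has negligible effect. The same holds for truncating and rounding the reply, whose second moment is bounded. ∎

### 2. Removing short shots

Every qubit POVM is a mixture of POVMs with at most four outcomes [15]. We may therefore assume that each shot has a pure initial state and four outcomes, some possibly of probability zero. The next lemma deals with protocols that use very many short shots.

**Lemma 4.** *A run of the sensing protocol can be generated exactly from signal-independent random choices and a sequence of* steps. *Each step is either a shot of duration $\tau\ge1$ or a coin flip, to which we assign duration $1$. For $|A|\le1$, the expected total duration is $O(T+1)$.*

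*Each coin has a bias $\alpha(A)$ that is entire and lies in $[0,1]$ for real $|A|\le2$. For each $|m|\le2$, there is a form $\theta^2$ of trace $\widetilde O(1)$ such that the degree-$j$ term of $\alpha(m+y)$ has modulus at most $\theta(y)^j$ for all $j\ge1$.*

*Proof.* Consider a shot with $\tau<1$, and let $p(A)$ be the probability of one outcome. By (A1) and the Dyson series, on the complex ball $|A|\le3$,
$$p(A)=p(0)+\nabla p(0)\cdot A+O(\tau),\qquad |\nabla p(0)|^2\le C\tau p(0).$$
The second bound is Cauchy–Schwarz for the POVM element.

Define the proposal probability $\bar p=(1-\tau)p(0)+\tau/4$. Put $\beta=\tau/\bar p\le4$, $u=\nabla p(0)/\bar p$, and $R=p/\bar p$. Since $p(0)\le8\bar p$,
$$R(A)=1+u\cdot A+O(\beta),\qquad |u|^2\le C\beta,\qquad \mathbb E_{\bar p}u=0,\qquad \mathbb E_{\bar p}\beta=4\tau. \tag{D2}$$

*Rejection sampling.* Form a batch by sampling successive short shots from their proposals. Stop when $|\sum_ru_r|^2+\sum_r\beta_r\ge1$, when the next shot is long, or when the protocol ends. Both sums are $O(1)$ at that point. For complex $x_r$,
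$$\Big|\prod_r(1+x_r)\Big|\le\exp\Big(\operatorname{Re}\sum_rx_r+\tfrac12\sum_r|x_r|^2\Big). \tag{D3}$$
Hence $\prod_rR_r(A)\le M$ for $|A|\le2$, with $M$ a constant. Accept the batch using a coin of bias $\alpha=M^{-1}\prod_rR_r$, and otherwise propose again. The accepted batch has the correct law, and the expected number of coins is $M$.

*The number of batches.* By (D2) and optional stopping, a proposed batch reaches the threshold within duration $\tau_0$ with probability at most $C\tau_0$. For an accepted batch this probability is at most $MC\tau_0$, which is below $1/2$ for a small constant $\tau_0$. Thus each accepted batch, with conditional probability at least $1/2$, lasts longer than $\tau_0$, precedes a long shot, or ends the run. The expected number of batches is $O(T+1)$.

*The Taylor bound.* Cauchy's estimate gives $v_r:=\nabla R_r(m)=u_r+O(\beta_r)$. Let $\theta_r^2$ be the form from Lemma 3 for shot $r$, and put
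$$\theta(y)^2=\Big(\sum_rv_r\cdot y\Big)^2+\sum_r(v_r\cdot y)^2+4\sum_r\frac{\theta_r(y)^2}{\bar p_r}.$$
Its trace is $\widetilde O(1+\sum_r\beta_r)=\widetilde O(1)$. For complex $\zeta$ with $|\zeta|\theta(y)\le1$, Lemma 3 gives
$$R_r(m+\zeta y)=R_r(m)+\zeta\,v_r\cdot y+O\big(|\zeta|^2\theta_r(y)^2/\bar p_r\big).$$
By (D2) and (D3), $|\alpha(m+\zeta y)|=O(1)$. Cauchy's estimate proves the claim after enlarging $\theta$ by a constant. ∎

### 3. Proof of Theorem 4

We generate the run as in Lemma 4. Multiply every $\theta$ by $8$, so that replacing $m$ by $m+y$ changes each cumulative outcome probability of a step by at most $\theta(y)$. Write $t_r=\Lambda\tau_r/\sqrt N$, where $\Lambda$ is a power of $\log N$ fixed below.

**Seeds and margins.** For every possible history, Bob draws in advance the signal-independent choices and a uniform seed in $[0,1]$. The outcome of a step is given by the position of its seed among the cumulative probabilities. This defines a run for every signal, and Bob's goal is to compute the run for $A$.

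The *margin* $\delta_r$ of step $r$ is the distance from its seed to the nearest cumulative probability, including $0$ and $1$. Conditional on the past, $\Pr[\delta_r\le\eta]\le8\eta$. A union bound and Markov's inequality show that, with probability at least $0.95$,
$$\min_r\delta_r\ge\frac c{T+1},\qquad \sum_r\frac{t_r}{\delta_r}=\widetilde O\Big(\frac{T+1}{\sqrt N}\Big). \tag{D4}$$

**Certification.** Bob maintains a center $m$, initially zero. Write $y=A-m$. To *certify* a positive semidefinite form $y^TQy$, he draws $O(\log N)$ vectors from $\mathcal N(0,Q)$, normalizes them, and queries their inner products with $y$.

If one of these unit vectors $u$ has $|u\cdot y|>N^{-1/2}\log^2N$, he *recenters* by adding $(u\cdot y)u$ to $m$. He then recomputes the form at the new center and tries again. Allowing for rounding, each recentering decreases $|y|^2$ by at least $\log^4N/(2N)$. In particular $|y|\le1$ and $|m|\le2$ throughout, provided $|A|\le1$. Bob aborts if ever $|m|>2$.

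Suppose $y^TQy>100N^{-1}\log^4N\operatorname{tr}Q$. A sample $v$ has $|v\cdot y|\ge\frac12\sqrt{y^TQy}$ with probability at least $0.6$, and $|v|^2\le10\operatorname{tr}Q$ with probability at least $0.9$. Each sample thus triggers recentering with probability at least $1/2$.

We can therefore fix $\Lambda$ with the following property. If the $\theta_r$ belong to durations in $[1,\sqrt N]$ and Bob certifies $\sum_rc_r\theta_r^2$ with $c_r\ge0$, then
$$\sum_rc_r\theta_r(y)^2\le\sum_rc_rt_r^2, \tag{D5}$$
except with negligible probability.

Bob now works in rounds, each consisting of a prediction and an evaluation.

**Prediction.** From the current history, Bob continues the run with signal $m$, obtaining margins $\hat\delta_r$. He stops at the first step $r_1$ at which the sum of $t_r/\hat\delta_r$ within this round exceeds $1/4$. He certifies
$$\sum_{r<r_1}\frac{\theta_r^2}{\hat\delta_r^2}+\frac{\theta_{r_1}^2}{(4t_{r_1})^2}.$$
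The last term is omitted if $t_{r_1}>1$, or if the predicted run ends before any such $r_1$.

By (D5), this form is at most $1/8$ at $y$. Thus $\theta_r(y)<\hat\delta_r/2$ for $r<r_1$. By induction all these predicted outcomes are correct, and $\delta_r\le\frac32\hat\delta_r$.

Every round except possibly the last contributes at least $1/12$ to the sum in (D4). This is clear if $t_{r_1}>1$. Otherwise $\delta_{r_1}\le\hat\delta_{r_1}+2t_{r_1}$, so either $t_{r_1}/\delta_{r_1}\ge1/3$ or $\delta_{r_1}\le3\hat\delta_{r_1}$. In the second case the stopping rule gives the claim. There are therefore $\widetilde O(n)$ rounds on the event (D4).

**Evaluation.** Bob next determines the outcome of step $r_1$. We drop its index and describe how he estimates the cumulative probabilities.

- *A commuting shot* needs one functional, queried to negligible error.
- *A general shot* is cut into $h=\lceil2t\rceil$ equal pieces. Bob certifies each piece and records the center used, so that its form satisfies $\theta\le t/h\le1/2$. He applies Lemma 3 independently to the pieces and multiplies the resulting propagator estimates.
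- *For a coin*, Bob certifies $\theta\le t$. He knows the constant term of $\alpha(m+y)$ and queries the linear term. Writing $\theta(y)=|Sy|$, the quadratic term is $(Sy)^TMSy$ with $\|M\|\le1$. He estimates it by averaging $k$ samples of $(g\cdot Sy)(g\cdot MSy)$ with $g\sim\gamma$.

To bound the error for a general shot, note that an unbiased estimate $\hat U$ of a unitary, with mean square Frobenius error $\varsigma^2$, satisfies $\mathbb E\hat U^\dagger\hat U\preceq(1+\varsigma^2)\mathbb 1$. A product of $h$ independent such estimates has mean square error at most $2((1+\varsigma^2)^h-1)$. With $k=h\rho$, the root mean square error is therefore
$$O\big(t^2k^{-3/2}+\Lambda t(Nk)^{-1/2}\big) \tag{D6}$$
whenever this quantity is at most one.

For a coin, the sampling error is $O(t^2/\sqrt k)$, which also satisfies (D6). The omitted Taylor terms are $O(\Lambda^3N^{-3/2})=o(1/(T+1))$, by the hypothesis on $n$.

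Taking medians of $O(\log N)$ repetitions gives any target accuracy $\eta\ge c/(4(T+1))$ with negligible failure probability. Bob halves $\eta$ until the seed is farther than $\eta$ from every estimated cumulative probability, which determines the outcome. He aborts if $\eta$ leaves the allowed range. On the event (D4) he finishes with $\eta\ge\delta/4$. The evaluation uses $\widetilde O(1+t)$ bits from Alice and
$$\widetilde O\big(1+t+(t/\delta)^{4/3}+(t/\delta)^2/N\big)$$
functionals, where we used $\delta\le1$. The term with exponent $4/3$ is needed only for noncommuting shots.

**Total cost.** Sum over the rounds using (D4) and $n\le N$. Apart from failed certifications, Alice sends at most $a_0=\widetilde O(n)$ bits. Bob sends $\widetilde O(n^{4/3})$ functionals, or $\widetilde O(n)$ under commuting control. Set $a=2a_0$, allow $a$ further functionals, and let Bob abort before either budget is exceeded. A union bound over the subroutines proves the first assertion.

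It remains to count recenterings for Gaussian $A$. With all of Bob's coins fixed, at most $2^{a+1}$ centers can occur. With probability $1-o(1)$, all of them satisfy $m\cdot A\le C|m|\sqrt{a/N}$. The total decrease in $|y|^2$ is then
$$|A|^2-|A-m|^2=2m\cdot A-|m|^2\le C^2a/N.$$
Hence there are $O(a/\log^4N)$ recenterings. Each uses $O(\log^2N)$ reply bits and $O(\log N)$ functionals, so together they use $o(a)$ of each. Bob aborts with probability at most $0.05+o(1)$. ∎

**The bound $T=\widetilde\Omega(\sqrt N)$ for power.** Suppose $T\le\sqrt N/\log^CN$ with $C$ large. Apply (D4) to the run with zero signal, and center all forms at zero. For an independent $A\sim\mathcal N(0,\mathbb 1/9d)$ we have $\mathbb E\theta_r(A)^2\le t_r^2$. Thus $\sum_r\theta_r(A)^2/\delta_r^2<1$ with probability at least $0.95-o(1)$, in which case the runs for $0$ and $A$ coincide. Their powers differ by $1/9-o(1)$ with high probability, so the protocol cannot estimate both.

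### 4. Proof of Proposition 1

Let $\Pi$ be the projector onto symmetric order-$L$ tensors, and let $W$ be standard Gaussian on its range. The two norm conditions hold with probability $1-o(1)$, by a net argument and chi-square concentration. For a symmetric operator $M$ on this space, define
$$\operatorname{dev}(M)=\langle W,MW\rangle-\operatorname{tr}M .$$
We will bound $\operatorname{dev}$ from below on the conditional covariance of $H_L$ in each large cell.

**Conditional moments.** We iterate the Gaussian inequality $\|F\|_a\le|\mathbb EF|+C\sqrt a\,\||\nabla F|\|_a$, where $\|\cdot\|_a$ is the $L^a(\gamma)$ norm [16]. This is a standard method for Gaussian chaos [17], recently used in communication complexity by Wang [18].

For a symmetric tensor $S$ of order $l\le2L$, let $F_i$ be the multilinear norm of the partial contraction $S[H_i(g),\cdot]$. Then $|\nabla F_i|\le iF_{i-1}$. Hermite orthogonality and the defining formula for $H_i$ give
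$$\mathbb EF_i\le C\min\{\|S\|_F,\ d^{i/2}\|S\|_\infty\}.$$
Fix an event of Gaussian measure at least $4^{-a}$, and let $\bar H_l$ be the conditional mean of $H_l$. By Hölder's inequality and $a\le d$, for every integer $i_0\ge0$,
$$\langle S,\bar H_l\rangle\le4\|F_l\|_a\le C\sum_{i=0}^la^{(l-i)/2}\,\mathbb EF_i\le Ca^{l/2}(d/a)^{i_0/2}\|S\|_\infty+Ca^{(l-i_0-1)/2}\|S\|_F .$$
The middle bound also gives $\|\bar H_L\|_F^2\le Ca^L$.

By polarization, $\|S\|_\infty\le C\sup_{|u|=1}|S[u^{\otimes l}]|$. Convex separation then yields a decomposition, with unit vectors $u_\mu$,
$$\bar H_l=\sum_\mu c_\mu u_\mu^{\otimes l}+R_l,\qquad \sum_\mu|c_\mu|\le Ca^{l/2}(d/a)^{i_0/2},\qquad \|R_l\|_F\le Ca^{(l-i_0-1)/2}. \tag{D7}$$

**Conditional covariance.** By the product formula for Hermite polynomials, the conditional covariance of $H_L$ is
$$\Sigma=L!\,\Pi+\sum_{e=0}^{L-1}e!\binom Le^2\,\Pi\big(\bar H_{2L-2e}\otimes\mathbb 1^{\otimes e}\big)\Pi-\bar H_L\bar H_L^T,$$
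where $\bar H_{2j}$ is viewed as a $d^j\times d^j$ matrix. Apply (D7) with $i_0=2(q-1-e)$ for $e<q$, and with $i_0=0$ for $e\ge q$. Write $\Sigma=\Sigma_0+\Sigma_1+\Sigma_2$ as follows.

- $\Sigma_0$ contains $L!\Pi$ and the rank-one sums with $e\ge q$. Its operator norm is at most $Ca^{L-q}$.
- $\Sigma_1$ contains $-\bar H_L\bar H_L^T$ and the rank-one sums with $e<q$. Its trace norm is at most $Ca^{L-q+1}d^{q-1}\le C\mathcal I$.
- $\Sigma_2$ contains all the remainders. It satisfies
$$a^{-(L-q)}\|\Sigma_2\|_F^2\le C\sum_{e=q-1}^{L-1}a^{L+q-2e-1}d^e\le C\mathcal I.$$

**The term $\Sigma_0$.** For a unit vector $u$, the positive operator $\Pi((uu^T)^{\otimes(L-e)}\otimes\mathbb 1^{\otimes e})\Pi$ has operator norm at most $1$ and Frobenius norm at most $d^{e/2}$. For positive $M$, the bound $|\operatorname{dev}(M)|\le2\sqrt x\|M\|_F+2x\|M\|$ fails with probability at most $2e^{-x}$ [19].

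Take $x=Cd\log d$ and a $d^{-2L}$-net of the sphere. With probability $1-o(1)$, all these operators with $e\ge1$ have $|\operatorname{dev}|\le Cd^{(e+1)/2}\log d$. On this single event, for every conditioning,
$$|\operatorname{dev}(\Sigma_0-L!\Pi)|\le C\log d\sum_{e=q}^{L-1}a^{L-e}d^{(e+1)/2}\le C\mathcal I\log d. \tag{D8}$$
The last step holds because each summand is the geometric mean of $a^{L+q-2e-1}d^e$ and $a^{L-q+1}d$.

**The remaining terms.** Here we use positivity of the covariance, which implies $\Sigma_1+\Sigma_2\succeq-Ca^{L-q}$. In an eigenbasis of this sum, write its eigenvalues as $\lambda_i=\lambda_i'+\lambda_i''$, where the two parts are the diagonal entries of $\Sigma_1$ and $\Sigma_2$.

Choose $\eta=ca^{-(L-q)}$ so that $\eta\lambda_i\ge-1/4$. For $x\ge-1/4$ we have $x-\frac12\log(1+2x)\le C\min\{|x|,x^2\}$. Therefore
$$\log\mathbb E_We^{-\eta\operatorname{dev}(\Sigma_1+\Sigma_2)}=\sum_i\Big(\eta\lambda_i-\tfrac12\log(1+2\eta\lambda_i)\Big)\le C\sum_i\big(\eta|\lambda_i'|+\eta^2(\lambda_i'')^2\big)\le C\eta\,\mathcal I .$$
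Since $b/\eta\le C\mathcal I$, Markov's inequality gives $\operatorname{dev}(\Sigma_1+\Sigma_2)\ge-C\mathcal I$, except with probability $e^{-3b}$.

Let $E$ be the set of $x_0$ for which this fails for some $X\in\mathcal X$ with $\gamma(X-x_0)\ge4^{-a}$. A union bound and Fubini's theorem give $\mathbb E_W\gamma(E)\le e^{-2b}$. Thus $\gamma(E)\le e^{-d}$ with probability $1-o(1)$. Fix $W$ with all the stated properties.

**Summing over cells.** Let $p_X$ be the probability of the cell $X$. The law of total variance, applied to both $\langle W,H_L\rangle$ and $H_L$, gives
$$\operatorname{Var}\big(\mathbb E[\langle W,H_L\rangle\mid X]\big)=\sum_Xp_X\Big(\operatorname{dev}(L!\Pi-\Sigma_X)+\|\bar H_{L,X}\|_F^2\Big).$$
For $x_0\notin E$ and $p_X\ge4^{-a}$, the bracket is at most $C\mathcal I\log d$, by (D8) and the preceding bound.

The other cells have total probability at most $2^{-a}$. Their brackets are at most $L!\|W\|_F^2+\mathbb E[\|H_L\|_F^2\mid X]$. By Cauchy–Schwarz they contribute at most $2^{-a/2}d^{C}=o(1)$. ∎

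### 5. Proof of Lemma 2

We construct a positive approximate solution of $\partial_s\varrho=(-1)^L\mathcal D\varrho$ by expanding its logarithm. Write
$$\varrho_s(x)=(2\pi)^{-d/2}e^{d\,w(s,y)},\qquad y=x/\sqrt d .$$
By the chain rule, the equation becomes
$$\partial_sw=\Phi(w):=(-1)^L\sum_{\mathcal P}\Big\langle K,\ \bigotimes_{B\in\mathcal P}d^{1-|B|}\nabla_y^{|B|}w\Big\rangle,$$
where $\mathcal P$ ranges over the set partitions of the $L$ slots. The rank-one expansion preceding (A2) bounds each summand by $C\prod_B\|\nabla^{|B|}w\|_\infty$, with no dependence on $d$. This also holds for complex $y$.

Let $M=\lceil C_1\log d\rceil$ for a large constant $C_1$. Define
$$w=\sum_{j=0}^Ms^jw_j,\qquad w_0=-\tfrac12\,y\cdot y,\qquad (j+1)w_{j+1}=[s^j]\Phi(w)\quad(j<M),$$
where $[s^j]$ extracts a coefficient. By induction, $w_j$ is a real polynomial of degree at most $2+j(L-2)$.

Let $c_j$ be the maximum of $|w_j|$ on the complex ball of radius $3$. A polynomial of degree $D$ grows by at most a factor $e$ when this radius is multiplied by $1+1/D$. Cauchy's estimate therefore gives $\|\nabla^iw_j\|_\infty\le Cj^ic_j$ on the ball, for $j\ge1$ and $i\le L$.

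It follows that $\Phi(w)$ is bounded coefficientwise by $\Lambda_0(1+\sum_{j\ge1}c_js^j)^L$, where $\Lambda_0=CM^L$. The series $\sum_{j\ge1}c_js^j$ is then majorized by the power series solution of $F=\Lambda_0s(1+F)^L$. At $s_1=1/(2^L\Lambda_0)$, iterating this equation from zero never exceeds $1$. Hence $\sum_{j\ge1}c_js_1^j\le1$.

Take $s\le\eta s_1$ for a small constant $\eta$. On the ball,
$$|w-w_0|\le\eta,\qquad \|\nabla^2(w-w_0)\|\le C\sum_{j\ge1}j^2\eta^j\le\tfrac12,\qquad |\partial_sw-\Phi(w)|\le2^L\Lambda_0\eta^M .$$
The last bound holds because only powers $s^j$ with $j\ge M$ remain. It implies
$$|\partial_s\varrho_s-(-1)^L\mathcal D\varrho_s|\le d^{-C_1}\varrho_s .$$
The first bound shows that the shell $2\sqrt d\le|x|\le3\sqrt d$ has mass at most $e^{\eta d-d/2}$.

Let $\chi$ be a smooth cutoff supported in $|x|<3\sqrt d$ and equal to one on $|x|\le2\sqrt d$, with polynomially bounded derivatives. Let $Z_s$ be the mass of $\varrho_s$ on the larger ball. Integration by parts gives
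$$\frac{\partial}{\partial s}\int\chi\phi\,\varrho_s=\int_{|x|\le3\sqrt d}(\mathcal D\phi)\,\varrho_s+O(d^{L-C_1}Z_s)+O(e^{-d/4}).$$
Taking $\phi=1$ and applying Grönwall's inequality gives $Z_s=1+O(d^{L-C_1})$.

Let $\nu_s$ have density $\varrho_s/Z_s$ on the ball. Integrating the last display in $s$ proves (C1) for large $C_1$, since $\phi$ and $\mathcal D\phi$ are polynomially bounded. The bound on $w-w_0$ gives $\nu_s\le e^{d/4}\gamma$. Finally, $-\nabla_x^2\log\varrho_s=-\nabla_y^2w\succeq\frac12\mathbb 1$ on a convex set, so the Brascamp–Lieb inequality [20] gives $\operatorname{Var}_{\nu_s}F\le2\,\mathbb E_{\nu_s}|\nabla F|^2$. ∎
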